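\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm}
\usepackage{parskip}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ld}{\mathbb{L}^2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Eigengaps from kernel regularity: a universal spacing law for the Functional Principal Components of locally self-similar processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of functional principal component analysis usually postulates that the covariance eigenvalues are well spaced. We prove that, on an interval, this spacing follows from the local structure of the covariance kernel. We consider smoothly rescaled stationary kernels whose spectral density $w$ satisfies $-\xi w'(\xi)/w(\xi)\to\alpha+1>1$. We allow a remainder that is relatively compact together with its derivatives along time changes, and no linear constraints other than vanishing initial conditions. For every such kernel, $\lambda_j-\lambda_{j+1}\sim(\alpha+1)\lambda_j/j$, and the eigenfunctions asymptotically satisfy the three-term recurrence of time-warped cosines. The class contains Mat\'ern processes, fractional Brownian motions and their integrals, smooth modulations and time changes of these, and their finite independent sums. We also show that all positive eigenvalues are simple for self-similar processes and for stationary processes with a $C^1$ decreasing spectral density. As an application, consider $n$ Gaussian curves observed at $p$ grid points with known noise variance $\sigma^2$. Under growth conditions that make the discretization bias negligible, the minimax risk for the $\ell$-th eigenfunction, $\ell\to\infty$, over H\"older kernels with the given spectrum is asymptotic to $\frac{\pi^2\ell^2}{3(\alpha+1)^2n}\big(1+\frac{\sigma^2}{p\lambda_\ell}\big)^2$. The normalized error of a projection estimator converges to the Kolmogorov distribution.
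\end{abstract}

\section{Introduction}\label{sec:intro}

Functional Principal Component Analysis (FPCA) represents random curves in the eigenbasis $(\psi_j)$ of their covariance operator. Procedures built on it, such as functional linear regression, use a number of components that grows with the sample size. Their analysis requires lower bounds on the gaps between the eigenvalues $\lambda_j$. The standard hypothesis, found in \cite{HH07}, is
\begin{equation}\label{eq:HH}
\lambda_j\le c_1j^{-(\gamma+1)},\qquad \lambda_j-\lambda_{j+1}\ge c_2j^{-(\gamma+2)}.
\end{equation}
It is also assumed in the recent theory for discretely observed curves \cite{ZWY25,YY26}. The first inequality can be read from the smoothness of the covariance kernel. The second concerns relative differences of order $1/j$, and has been verified only for special kernels.

Bourarach, Picard, Rivoirard and Roche \cite{BPRR26} isolate this difficulty. They prove that H\"older smoothness alone does not permit uniformly consistent estimation of $\psi_\ell$, and they add a separate bound on a relative inverse eigengap $r_\ell$. They check this bound for processes of the Brownian family, using known formulas for the eigenvalues. They point to the lack of results linking kernel regularity to the spectrum, and leave open the exact dependence of the risk on $\ell$. This raises the question studied here: \emph{which properties of a kernel force its eigenvalues to be well spaced, and what is then the size of $r_\ell$?}

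First-order eigenvalue asymptotics are known in great generality \cite{Wid63,BS70}, but they give no information on individual gaps. Gaps have been obtained from two-term expansions. These are available when the eigenproblem reduces to a differential equation or to a Riemann boundary value problem. The second route was developed by Chigansky and Kleptsyna \cite{CK18} for fractional Brownian motion, and extended to related processes in \cite{CKM18,Naz19}. These are the closest earlier results; see also \cite{Kwa12} for the fractional Laplacian. They are more precise than ours where they apply, but they use the exact analytic form of the kernel. We know of no earlier gap asymptotics that allow a general spectral density, or a variable scale and a general remainder at fractional orders.

We determine the gaps without a two-term expansion. The main contributions are the following.
\begin{enumerate}
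\item We define a nonparametric class $\cS(\alpha)$ of locally self-similar kernels by conditions that do not involve the eigenelements. For each kernel in this class we prove that $\lambda_j-\lambda_{j+1}\sim(\alpha+1)\lambda_j/j$, so that $r_\ell\sim\ell^2/(\alpha+1)^2$. We also obtain an asymptotic recurrence for the eigenfunctions.
\item Under a positivity condition, satisfied by self-similar processes and by stationary processes with a $C^1$ decreasing spectral density, we prove that the positive eigenvalues are simple at every rank.
\item For Gaussian curves with such a spectrum $(\lambda_j)$ as in the first point, observed with noise on a sufficiently fine common grid, we deduce the exact minimax constant and a universal limit law for the error. This answers the question of \cite{BPRR26} on the rank for these spectra, in the regime \eqref{eq:regime} below.
\item We show that $\cS(\alpha)$ contains the usual Mat\'ern and fractional models, their smooth modulations and time changes, and their independent sums. Two examples show that the conditions on linear constraints and on time changes cannot be dropped.
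\end{enumerate}

\paragraph{Outline of the paper.} Section~\ref{sec:model} defines the model and the class $\cS(\alpha)$. Section~\ref{sec:spacing} states the spectral results, and Section~\ref{sec:risk} their statistical consequence. Section~\ref{sec:ex} gives examples. Proofs and technical lemmas are in Appendix~\ref{sec:proofs}.

\paragraph{Notation:} The inner product and norm of $\Ld$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_{\mathcal L}$ is the operator norm. A kernel is identified with its integral operator, and $A\preceq B$ means that $B-A$ is positive semi-definite. Smooth means $C^\infty$ on the closed domain. For a smooth $a$, the divided difference $a^{[1]}(s,t)=(a(s)-a(t))/(s-t)$ is smooth. We set $\widehat v(\xi)=\int e^{-it\xi}v(t)dt$, and $m(\rD)$ is the Fourier multiplier with symbol $m$. We write $a_j\sim b_j$ if $a_j/b_j\to1$, and $a_j\asymp b_j$ if this ratio stays between two positive constants. The constants $c,C>0$ may change from line to line.

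\section{Model and regularity classes}\label{sec:model}

Let $X$ be a centered process on $[0,1]$ with continuous covariance kernel $K$ and covariance operator $\Gamma$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are counted with multiplicity, and $(\psi_j)$ are associated orthonormal eigenfunctions. The observations are
\begin{equation}\label{eq:model}
Y_i(t_j)=X_i(t_j)+\varepsilon_{i,j},\qquad t_j=(j-1)/p,\quad 1\le i\le n,\quad 1\le j\le p.
\end{equation}
The $X_i$ are independent copies of $X$, and the $\varepsilon_{i,j}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the $X_i$.

We use two definitions from \cite{BPRR26}. For $\alpha_0=m_0+\beta$ with $m_0\in\mathbb N$ and $\beta\in(0,1]$, the class $\mathcal P(\alpha_0,L)$ consists of the laws such that $|\partial_s^{m_0}K(s,t)-\partial_s^{m_0}K(s',t)|\le L|s-s'|^\beta$ for all $s,s',t$. The relative inverse eigengap is
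$$r_\ell=\max_{k\ge1,\ |k-\ell|=1}\frac{\lambda_\ell\lambda_k}{(\lambda_\ell-\lambda_k)^2}.$$

The class $\mathcal P(\alpha_0,L)$ bounds the roughness of $X$ from above. We instead prescribe it. Fix $\alpha>0$ and an even $C^1$ function $w:\R\to(0,\infty)$ such that
\begin{equation}\label{eq:w}
-\frac{\xi w'(\xi)}{w(\xi)}\longrightarrow\alpha+1\qquad(\xi\to\infty).
\end{equation}
Let $K_w(s,t)=\frac1{2\pi}\int e^{i(s-t)\xi}w(\xi)d\xi$. Denote by $\cH_w$ and $\cH_K$ the reproducing kernel Hilbert spaces of $K_w$ and $K$ on $[0,1]$. The basic example is $w_\alpha(\xi)=(1+\xi^2)^{-(\alpha+1)/2}$, for which $\cH_w$ is the Sobolev space $H^{(\alpha+1)/2}(0,1)$.

The dual $\cH_w'$ is the completion of $\Ld([0,1])$ for the norm $\langle K_wv,v\rangle^{1/2}$. We call a continuous kernel \emph{$w$-bounded} if its integral operator is bounded from $\cH_w'$ to $\cH_w$, and \emph{negligible} if this operator is compact. Thus a symmetric kernel is negligible when it equals $\sum_k\epsilon_ke_k(s)e_k(t)$, with $(e_k)$ orthonormal in $\cH_w$ and $\epsilon_k\to0$. The same notion governs the asymptotic optimality of misspecified kriging \cite{KB22}.

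Let $\mathcal A$ be the set of smooth functions $a$ on $[0,1]$ with $a(0)=0$. The operator $\cD_a=a(s)\partial_s+a(t)\partial_t$, taken in the sense of distributions on $(0,1)^2$, differentiates a kernel along the time change generated by $a$.

We say that $K$ is \emph{locally self-similar of index $\alpha$}, and write $K\in\cS(\alpha)$, if the following conditions hold for some $w$ satisfying \eqref{eq:w}.
\begin{itemize}
\item[(A1)] $\cH_K=\{u\in\cH_w:\ u^{(r)}(0)=0\text{ for }0\le r<q\}$ as sets, for an integer $0\le q<1+\alpha/2$.
\item[(A2)] $K(s,t)=\varsigma(s)\varsigma(t)K_w(s,t)+R(s,t)$, with $\varsigma$ smooth and positive and $R$ negligible.
\item[(A3)] $\cD_aR$ is negligible for every $a\in\mathcal A$.
\end{itemize}
Condition (A2) describes the process at small scales, with local amplitude $\varsigma$. Condition (A3) says that this description can be differentiated once. Condition (A1) excludes exact linear constraints on the paths, except that $X$ may start from rest. No rate of decay is imposed on the remainder.

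\section{Spacing of the eigenvalues}\label{sec:spacing}

\subsection{The spacing law}

Define the intrinsic time $\varphi$ of the process by
$$c_0=\int_0^1\varsigma^{2/(\alpha+1)},\qquad\varphi(t)=\frac1{c_0}\int_0^t\varsigma^{2/(\alpha+1)}.$$

\begin{thm}[Universal spacing law]\label{thm:main}
Let $\alpha>0$ and $K\in\cS(\alpha)$, and choose the signs so that $\psi_j(1)\ge0$. The following statements hold as $j\to\infty$.
\begin{enumerate}
\item We have $\lambda_j\sim c_0^{\alpha+1}w(\pi j)$ and
\begin{equation}\label{eq:law}
\lambda_j-\lambda_{j+1}\sim(\alpha+1)\frac{\lambda_j}{j},\qquad r_j\sim\frac{j^2}{(\alpha+1)^2}.
\end{equation}
In particular, all but finitely many eigenvalues are simple.
\item We have $\psi_j(1)^2\to(\alpha+1)\varphi'(1)$, the measures $\psi_j^2(t)dt$ converge weakly to $\varphi'(t)dt$, and
\begin{equation}\label{eq:rec}
\big\|\psi_{j+1}+\psi_{j-1}+2\cos(\pi\varphi)\,\psi_j\big\|\longrightarrow0.
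\end{equation}
\end{enumerate}
\end{thm}

When $w(\xi)\asymp|\xi|^{-\alpha-1}$ at infinity, hypothesis \eqref{eq:HH} therefore holds for large $j$ with $\gamma=\alpha$. For a stationary process, \eqref{eq:law} says that Widom's formula $\lambda_j\sim w(\pi j)$ can be differentiated: $\lambda_j-\lambda_{j+1}\sim-\pi w'(\pi j)$. Theorem~\ref{thm:main} does not follow by perturbing a solvable case, since $R$ may move $\lambda_j$ by an unbounded number of gaps.

The proof, in Subsection~\ref{ss:main}, rests on a commutator identity between $\Gamma$ and the generators of time changes, in the tradition of Rellich, Pohozaev and Mourre (see \cite{Mou81,RS14}). Attach to $\lambda_j$ the frequency $\omega_j$ given by $\lambda_j=c_0^{\alpha+1}w(\omega_j)$. The identity shows that $\psi_j$ and $\psi_{j+1}$ are in phase at $t=1$, and drift apart at speed at most $\omega_{j+1}-\omega_j$. Since they are orthogonal, this difference is asymptotically at least $\pi$. The same identity and Parseval's formula give $\sum_{k\ne j}(\omega_k-\omega_j)^{-2}\ge\frac13-o(1)$. As $\sum_{m\ne0}(\pi m)^{-2}=\frac13$, the spacings must tend to $\pi$. The conclusion is an analogue of the clock behaviour of zeros of orthogonal polynomials \cite{LS08}.

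Bridges do not satisfy (A1), but they inherit the law.

\begin{cor}\label{cor:bridge}
If $K\in\cS(\alpha)$, the eigenvalues of $K(s,t)-K(s,1)K(1,t)/K(1,1)$ also satisfy \eqref{eq:law}.
\end{cor}

\subsection{Separation at every rank}

A sign condition gives a non-asymptotic result, which does not require $K\in\cS(\alpha)$.

\begin{thm}[Simplicity of the spectrum]\label{thm:simple}
Let $K$ be a continuous covariance kernel such that $B=(s\partial_s+t\partial_t+1)K$ is continuous on $[0,1]^2$.
\begin{enumerate}
\item If $\langle Bu,u\rangle>0$ whenever $\Gamma u\ne0$, then every positive eigenvalue is simple. This holds for mean-square continuous self-similar processes of index $H>0$, for stationary processes with a $C^1$ spectral density that is non-increasing on $(0,\infty)$, and for finite independent sums of such processes.
\item If $B\succeq b\Gamma$ for some $b>0$, then $r_\ell\le\big(1+(1+2\|t\psi_\ell'\|)/b\big)^2<\infty$ whenever $\lambda_\ell>0$.
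\end{enumerate}
\end{thm}

The first point is analogous to the simplicity of the spectrum of Toeplitz matrices with a monotone symbol \cite{Tre94} and of the fractional Laplacian on an interval \cite{FGMP23}. With Theorem~\ref{thm:main} and Proposition~\ref{prop:ex} below, it gives \eqref{eq:HH} \emph{for all $j\ge1$} for Mat\'ern processes, fractional Brownian motions and their integrals, and finite independent sums of these. For fractional Brownian motion, this completes the proof of Lemma~1(4) of \cite{BPRR26}, which uses an expansion whose error bound exceeds the gap. For large $j$, that case also follows from \cite{CK18}.

\section{Exact minimax risk for the estimation of eigenfunctions}\label{sec:risk}

\subsection{A projection estimator}

Assume that $\sigma^2$ is known and that $P_X\in\mathcal P(\alpha_0,L)$. Cut $[0,1]$ into $d$ equal cells. For $y\in\R^p$, let $\cI y$ be the function obtained by fitting, on each cell, a polynomial of degree at most $m_0$ to the values $y_j$ by least squares. Let $\Xi$ be the covariance operator of $\cI\varepsilon_{1,\cdot}$, which is known. The estimator $\widehat\psi_\ell$ is a unit eigenfunction for the $\ell$-th largest eigenvalue of
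$$\widehat\Gamma=\frac1n\sum_{i=1}^n\cI Y_i\otimes\cI Y_i-\Xi.$$
For unit-norm functions, we measure the error by $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$.

\subsection{Sharp constant and limit law}

Set
$$\theta=\frac{\sigma^2}{p\lambda_\ell},\qquad\epsilon_n=\frac{\ell(1+\theta)}{(\alpha+1)\sqrt n}.$$
We let $\ell,p,d$ depend on $n\to\infty$, with $\ell\to\infty$, $d=o(p)$ and
\begin{equation}\label{eq:regime}
d^{-\alpha_0}=o\Big(\frac{\lambda_\ell(1+\theta)}{\sqrt n}\Big),\qquad\ell(1+\theta)\log\ell+d\theta=o(\sqrt n),\qquad d\theta=o\big(\ell^2(1+\theta)\big).
\end{equation}
The first condition makes the discretization bias negligible. The second allows linearization. The third controls the noise in distant eigendirections.

\begin{thm}[Exact dependence on the rank]\label{thm:risk}
Let $K\in\cS(\alpha)$ be the kernel of a law in $\mathcal P(\alpha_0,L)$. Let $\mathcal G$ be the set of centered Gaussian laws in $\mathcal P(\alpha_0,2L)$ whose covariance operator is injective and has the same eigenvalues as $K$. In Model~\eqref{eq:model}, if $\ell\to\infty$, $d=o(p)$ and \eqref{eq:regime} holds, then
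$$\inf_{\widetilde\psi}\sup_{P_X\in\mathcal G}\E\operatorname{dist}^2\big(\widetilde\psi,\psi_\ell(\Gamma_{P_X})\big)\sim\sup_{P_X\in\mathcal G}\E\operatorname{dist}^2\big(\widehat\psi_\ell,\psi_\ell(\Gamma_{P_X})\big)\sim\frac{\pi^2}{3(\alpha+1)^2}\,\frac{\ell^2}{n}\Big(1+\frac{\sigma^2}{p\lambda_\ell}\Big)^2,$$
where the infimum is over all unit-norm estimators. Moreover, for every $P_X\in\mathcal G$ and $x>0$,
$$\mathbb P\Big(\operatorname{dist}\big(\widehat\psi_\ell,\psi_\ell(\Gamma_{P_X})\big)>2\epsilon_nx\Big)\longrightarrow2\sum_{m\ge1}(-1)^{m-1}e^{-2m^2x^2}.$$
\end{thm}

The limit is the tail of the Kolmogorov distribution. The conditions can be met for every $\ell\to\infty$ with $\ell\log\ell=o(\sqrt n)$, by taking $d$ and then $p$ large enough. They also allow the noise to affect the constant. For twice integrated Brownian motion, where $\alpha=\alpha_0=5$, the choice $n=\ell^4$, $p=\ell^6$, $d\sim\ell^{7/4}$ gives $\theta\asymp1$.

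The order $\ell^2/n$ is known under \eqref{eq:HH} for fully observed curves \cite{HH07,Wah22}, and the order $\ell^2(1+\theta)^2/n$ appears for random designs in \cite{ZWY25,YY26}. Our proof uses the relative perturbation method of Jirak and Wahl \cite{JW22} and, as in \cite{Wah22}, an information bound for rotations. The new input is Theorem~\ref{thm:main}, which removes the spacing hypothesis and identifies the constant and the limit law.

\section{Examples of processes belonging to the regularity class}\label{sec:ex}

\subsection{Stationary, fractional and time-warped processes}

\begin{prop}\label{prop:ex}
The kernels of the following processes belong to $\cS(\alpha)$.
\begin{enumerate}
\item Any stationary process with a positive $C^1$ spectral density satisfying \eqref{eq:w}. This includes the Mat\'ern process of smoothness $\nu=\alpha/2$, with any range.
\item The $k$-fold integrated fractional Brownian motion, for $k\ge0$ and $H\in(0,1)$, with $\alpha=2H+2k$ and $q=k+1$.
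\item Any finite sum $\sum_ig_i(t)Z_i(\phi_i(t))$, where the $Z_i$ are independent Mat\'ern processes or processes from point 2, the $g_i$ are smooth and positive, and the $\phi_i$ are smooth increasing diffeomorphisms of $[0,1]$. Here $\alpha$ is the smallest of the indices.
\item The sum of a process in $\cS(\alpha)$ with $q\le1$ and an independent process with a smooth kernel.
\end{enumerate}
In points 2 and 3 one can take $w=w_\alpha$.
\end{prop}

\subsection{Two processes outside the class}

\textbf{Without (A1).} The periodic kernel
$$\tfrac12(s-t)^2-\tfrac12|s-t|+\tfrac1{12}=\sum_{m\ge1}\frac{2\cos(2\pi m(s-t))}{(2\pi m)^2}$$
differs from $\min(s,t)$ by a polynomial, so it satisfies (A2) and (A3). All its positive eigenvalues are double. The constraint $X(0)=X(1)$ has turned the interval into a circle.

\textbf{Without (A3).} In the Mercer expansion of a Mat\'ern kernel, replace each $\lambda_{2j}$ by $\lambda_{2j+1}$. By Theorem~\ref{thm:main} the relative changes are $O(1/j)$. Hence (A1) and (A2) still hold, and the two Gaussian laws are even equivalent, by Kakutani's theorem. Yet the new kernel has infinitely many double eigenvalues. So \eqref{eq:HH} cannot be deduced from any almost sure property of Mat\'ern paths.

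\section*{Conclusion and perspectives}

For kernels in $\cS(\alpha)$, spectral separation at high ranks is not an additional assumption: it is determined by $\alpha$. Theorem~\ref{thm:main} concerns a fixed kernel and gives no rate of convergence, since none is assumed on the remainder. Theorem~\ref{thm:risk} does not cover coarse grids. We have not addressed uniform boundedness of the eigenfunctions, indices $\alpha$ that vary with time, or domains of higher dimension.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $\kappa=\alpha+1$. For functions on $\R$, set $\|v\|_\pm^2=\frac1{2\pi}\int|\widehat v|^2w^{\mp1}$. Then $\cH_w$ is the space of restrictions to $[0,1]$ of functions with $\|v\|_+<\infty$, with the quotient norm $\|\cdot\|_w$. The norm of $\cH_w'$ is $\|\cdot\|_-$, after extension by zero.

By \eqref{eq:w}, $w$ is eventually decreasing and regularly varying of index $-\kappa$, and $|w'|/w\le C/(1+|\xi|)$. Integration gives
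\begin{equation}\label{eq:temp}
w(\xi+\eta)/w(\xi)\le(1+|\eta|)^C,\qquad w(\xi+\eta)/w(\xi)\to1\quad(|\xi|\to\infty,\ \eta\text{ fixed}).
\end{equation}
So multiplication by $e^{i\eta t}$ has norm at most $(1+|\eta|)^C$ for each of these norms. By Fourier inversion, multiplication by a function in $C_c^\infty(\R)$ is bounded. For $a\in\mathcal A$, we write
$$A_au=au'+\tfrac12a'u,\qquad B_a=\cD_aK+\tfrac12\big(a'(s)+a'(t)\big)K,$$
and we drop the subscript when $a$ is the identity. The lemmas are in Subsection~\ref{ss:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:main}

By (A1), $\cH_K$ is a closed subspace of $\cH_w$, stable under multiplication by smooth functions and dense in $\Ld$. Hence all $\lambda_j$ are positive and $(\psi_j)$ is a basis. By the closed graph theorem, $\|u\|_K^2=\sum_k\langle u,\psi_k\rangle^2/\lambda_k$ is equivalent to $\|u\|_w^2$ on $\cH_K$.

For large $j$, define $\omega_j\to\infty$ by $\lambda_j=c_0^\kappa w(\omega_j)$. By \eqref{eq:w},
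\begin{equation}\label{eq:log}
\log(\lambda_j/\lambda_k)=(\kappa+o(1))\log(\omega_k/\omega_j)\qquad\text{as }\min(j,k)\to\infty.
\end{equation}
Define the orthonormal basis $(u_j)$ by $\psi_j=\sqrt{\varphi'}\;u_j\circ\varphi$.

\textbf{1. The commutator identity.}
Given $h\in\mathcal A$, define $a\in\mathcal A$ by $a\varphi'=h\circ\varphi$. Then
$$A_a\psi_j=\sqrt{\varphi'}\,(A_hu_j)\circ\varphi,\qquad\kappa\,h'\circ\varphi=\kappa a'+2a\varsigma'/\varsigma.$$
By (A2), (A3) and Lemma~\ref{lem:calc}, $B_a$ is $w$-bounded. Consider the symmetric kernel
$$N=B_a-\frac\kappa2\big(h'(\varphi(s))+h'(\varphi(t))\big)K.$$
The contribution of $R$ to $N$ is negligible. The rest is of the form $\Op(b)$, and on the diagonal
$$b_\infty=2a\varsigma\varsigma'+(\alpha+1)a'\varsigma^2-\kappa\,(h'\circ\varphi)\,\varsigma^2=0.$$
So $N$ is negligible.

We check that $B_a$, and hence $N$, has its range in $\cH_K$. Only $q\ge1$ needs an argument. Let $u\in C_c^\infty(0,1)$ and $g=\Gamma u\in\cH_K$. Lemma~\ref{lem:virial} gives $B_au=A_ag-\Gamma A_au$, so $ag'\in\cH_w\subset C^{q-1}$. Since $g(t)=o(t^{q-1})$ at $0$,
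$$\int_0^tag'=a(t)g(t)-\int_0^ta'g=o(t^q).$$
Thus the derivatives of $ag'$ of order less than $q$ vanish at $0$, and $B_au\in\cH_K$. The claim follows by density.

Apply \eqref{eq:virial} to $\psi_j$ and take the inner product with $\psi_k$:
\begin{equation}\label{eq:jk}
(\lambda_j-\lambda_k)\langle A_a\psi_j,\psi_k\rangle=\langle B_a\psi_j,\psi_k\rangle-\lambda_ka(1)\psi_j(1)\psi_k(1).
\end{equation}
With $E_{jk}=\langle N\psi_j,\psi_k\rangle/\sqrt{\lambda_j\lambda_k}$, this reads
\begin{equation}\label{eq:key}
\frac{\lambda_j-\lambda_k}{\sqrt{\lambda_j\lambda_k}}\langle A_hu_j,u_k\rangle=\kappa\frac{\lambda_j+\lambda_k}{2\sqrt{\lambda_j\lambda_k}}\langle h'u_j,u_k\rangle-\sqrt{\frac{\lambda_k}{\lambda_j}}\,h(1)u_j(1)u_k(1)+E_{jk}.
\end{equation}
By Lemma~\ref{lem:col}, $\sum_kE_{jk}^2=\|N\psi_j\|_K^2/\lambda_j\to0$ as $j\to\infty$, for each fixed $h$.

\textbf{2. Equidistribution.}
For $k=j$, \eqref{eq:key} gives $\kappa\int h'u_j^2-h(1)u_j(1)^2\to0$. The choice $h(x)=x$ yields $u_j(1)^2\to\kappa$. Hence $\int h'u_j^2\to h(1)=\int h'$, where $h'$ is an arbitrary smooth function. Thus
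\begin{equation}\label{eq:equi}
u_j(1)\to\sqrt\kappa,\qquad u_j^2\,dx\to dx\quad\text{weakly on }[0,1].
\end{equation}

\textbf{3. A bound on derivatives.}
Apply \eqref{eq:I1} with $\omega=\omega_j$ to finite sums $g=\sum c_k\psi_k$. We get $g(1)^2\le C\omega_j\sum c_k^2(1+\lambda_j/\lambda_k)$. By duality,
\begin{equation}\label{eq:chris}
\sum_k\frac{\lambda_k}{\lambda_k+\lambda_j}\psi_k(1)^2\le C\omega_j.
\end{equation}
If $\lambda_k\le\lambda_j/2$, then \eqref{eq:jk} with $a(t)=t$ gives
$$\frac{\lambda_j}{\lambda_k}\langle A\psi_j,\psi_k\rangle^2\le8\frac{\langle B\psi_j,\psi_k\rangle^2}{\lambda_j\lambda_k}+8\frac{\lambda_k}{\lambda_j}\psi_j(1)^2\psi_k(1)^2.$$
By Lemma~\ref{lem:col}, \eqref{eq:equi} and \eqref{eq:chris}, the sum over these $k$ is at most $C\omega_j$. For the other $k$, $\lambda_j/\lambda_k\le2$. So $f=t\psi_j$, whose derivative is $A\psi_j+\psi_j/2$, satisfies $f'\in\cH_K$ and
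$$\lambda_j\|f'\|_w^2\le C(\|f'\|^2+\omega_j).$$
Insert this in \eqref{eq:I2} with $\omega=M\omega_j$. Since $w(M\omega_j)/w(\omega_j)\to M^{-\kappa}$, the term in $\|f'\|^2$ is absorbed for a large fixed $M$. We obtain
\begin{equation}\label{eq:apriori}
\|(t\psi_j)'\|+\sqrt{\lambda_j}\,\|(t\psi_j)'\|_w\le C\omega_j,\qquad\text{and hence}\qquad\|xu_j'\|\le C\omega_j.
\end{equation}

\textbf{4. The local frequency.}
We prove that
\begin{equation}\label{eq:freq}
\omega_j^{-2}\int h^2(u_j')^2\longrightarrow\int h^2\qquad\text{for all }h\in C_c^\infty(0,1).
\end{equation}
Let $\chi=(h\circ\varphi)/\varphi'$ and $v=\chi\psi_j$, and write $\lambda=\lambda_j$, $\omega=\omega_j$. Extend $\varsigma$ and $\varphi'$ continuously by constants outside $[0,1]$.

For $g\in\cH_w$, the number $\langle v,g\rangle/\sqrt\lambda$ is the $j$-th coordinate of $\chi g$ in the orthonormal basis $(\sqrt{\lambda_k}\psi_k)$ of $\cH_K$. So $v/\sqrt\lambda\to0$ weakly in $\cH_w'$. With \eqref{eq:apriori}, we have
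\begin{equation}\label{eq:vb}
\|v\|_-\le C\sqrt\lambda,\qquad\sqrt\lambda\,\|v\|_+\le C,\qquad\sqrt\lambda\,\|v'\|_+\le C\omega.
\end{equation}

We claim that $r=w(\rD)(\varsigma v)-\lambda v/\varsigma$ satisfies $\|r\|_+=o(\sqrt\lambda)$. The kernel $K(s,t)(\chi(t)-\chi(s))$ is antisymmetric, negligible by Lemma~\ref{lem:calc}, and has its range in $\cH_K$. Lemma~\ref{lem:col} gives $\|\Gamma v-\lambda v\|_w=o(\sqrt\lambda)$. By compactness, $\|Rv\|_w=o(\sqrt\lambda)$. On $[0,1]$ we have $\varsigma r=\Gamma v-\lambda v-Rv$. Hence $\|\chi_1r\|_+=o(\sqrt\lambda)$, where $\chi_1\in C_c^\infty(0,1)$ equals $1$ on the support of $\chi$. Next,
$$(1-\chi_1)r=[w(\rD),\chi_1](\varsigma v)=\frac1{2\pi}\int\widehat\chi_1(\eta)\,e^{i\eta t}\big(w(\rD+\eta)-w(\rD)\big)(\varsigma v)\,d\eta,$$
and
$$\frac1\lambda\big\|\big(w(\rD+\eta)-w(\rD)\big)(\varsigma v)\big\|_+^2=\frac1{2\pi\lambda}\int\Big|\frac{w(\xi+\eta)}{w(\xi)}-1\Big|^2w(\xi)\,|\widehat{\varsigma v}(\xi)|^2d\xi.$$
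By \eqref{eq:temp} and \eqref{eq:vb}, this is at most $C(1+|\eta|)^C$, and for fixed $\eta$ the large values of $|\xi|$ contribute uniformly little. On compact sets, $\widehat{\varsigma v}/\sqrt\lambda$ tends to $0$ boundedly, by weak convergence. Dominated convergence proves the claim.

For $m\in C_c^\infty(\R\setminus\{0\})$, write $[m]=m(\rD/\omega)$. We use three facts in $\Ld(\R)$:
\begin{itemize}
\item $\|[m]r\|\le C\sqrt{w(\omega)}\,\|r\|_+=o(\lambda)$;
\item $[m|\xi|^\kappa]\,w(\rD)/w(\omega)-[m]\to0$ in operator norm, by \eqref{eq:w};
\item the commutator of $[m]$ with a Lipschitz function has norm $O(1/\omega)$, by Young's inequality.
\end{itemize}
Apply $\lambda^{-1}\varsigma\,[m|\xi|^\kappa]$ to the definition of $r$. Since $\varsigma^2/c_0^\kappa=(\varphi')^\kappa$, we get
$$[m|\xi|^\kappa]v=(\varphi')^\kappa[m]v+o(1)\qquad\text{in }\Ld(\R).$$
By iteration, $[mP(|\xi|^\kappa)]v=P((\varphi')^\kappa)[m]v+o(1)$ for every polynomial $P$. Approximating $z^{1/\kappa}$ uniformly on a compact interval gives $[m|\xi|]v=\varphi'[m]v+o(1)$. Therefore
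$$\omega^{-1}\|[m]v'\|=\|\varphi'[m]v\|+o(1).$$
Take $0\le m\le1$ with $m=1$ on $\{1/M\le|\xi|\le M\}$. By \eqref{eq:vb} and regular variation,
$$\limsup_j\Big(\|v-[m]v\|^2+\omega^{-2}\|v'-[m]v'\|^2\Big)\le C(M^{-\kappa}+M^{-2}).$$
Letting $M\to\infty$, we obtain $\omega^{-1}\|v'\|-\|\varphi'v\|\to0$. A change of variable gives $\|v'\|=\|hu_j'\|+O(1)$ and $\|\varphi'v\|=\|hu_j\|$. So \eqref{eq:freq} follows from \eqref{eq:equi}.

\textbf{5. The spacings are asymptotically at least $\pi$.}
Suppose that $\omega_{j+1}-\omega_j\to y\in[0,\pi]$ along a subsequence. By \eqref{eq:log},
$$\lambda_{j+1}/\lambda_j\to1,\qquad\omega_j(\lambda_j-\lambda_{j+1})/\lambda_j\to\kappa y.$$
Along a further subsequence, $u_ju_{j+1}dx$ converges weakly on $[0,1]$, and $\omega_j^{-1}u_j'u_{j+1}dx$ converges vaguely on $(0,1)$. By \eqref{eq:equi}, \eqref{eq:freq} and the Cauchy--Schwarz inequality, the limits have densities $\rho$ and $J$ bounded by $1$. Orthogonality gives $\int_0^1\rho=0$.

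Note that $\omega_j^{-1}u_j'u_j=(2\omega_j)^{-1}(u_j^2)'\to0$ in the sense of distributions. For real $z_1,z_2$, passing to the limit in $(u_{j+1}-z_1u_j-z_2u_j'/\omega_j)^2\ge0$ gives
$$1+z_1^2+z_2^2-2z_1\rho-2z_2J\ge0\qquad\text{a.e.}$$
Hence $\rho^2+J^2\le1$ almost everywhere.

By \eqref{eq:key}, \eqref{eq:equi} and \eqref{eq:apriori}, for every $h\in\mathcal A$,
\begin{equation}\label{eq:limit}
y\,\omega_j^{-1}\int hu_j'u_{j+1}\longrightarrow\int h'\rho-h(1).
\end{equation}
For $h\in C_c^\infty(0,1)$ this says that $\rho'=-yJ$. So $\rho$ is Lipschitz and $|\rho'|\le y\sqrt{1-\rho^2}$. Now let $h$ be non-decreasing, equal to $0$ on $[0,1-\eta]$, with $h(1)=1$ and $\eta<1/2$. By \eqref{eq:apriori} and \eqref{eq:equi}, the left side of \eqref{eq:limit} is at most $C\sqrt\eta+o(1)$ in absolute value. Letting $\eta\to0$ gives $\rho(1)=1$.

For $0<z<1$, the function $\arccos(z\rho)$ has derivative bounded by $y$. So $\arccos\rho$ is $y$-Lipschitz, and it vanishes at $1$. As $y\le\pi$,
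$$\rho(x)\ge\cos(y(1-x)),\qquad0=\int_0^1\rho\ge\int_0^1\cos(yx)\,dx.$$
The last integral is positive unless $y=\pi$. We conclude that
\begin{equation}\label{eq:rho}
y=\pi\qquad\text{and}\qquad\rho(x)=-\cos(\pi x).
\end{equation}
In particular, $\liminf_j(\omega_{j+1}-\omega_j)\ge\pi$.

\textbf{6. The spacings tend to $\pi$.}
Let $j$ be large, so that $\lambda_j$ is simple, and set $I_j=\{k\ne j:\ \lambda_j/2<\lambda_k<2\lambda_j\}$. By \eqref{eq:log} and Step 5,
\begin{equation}\label{eq:sep}
\omega_j|\lambda_j-\lambda_k|/\lambda_j\ge c|\omega_k-\omega_j|\ge c|k-j|,\qquad k\in I_j.
\end{equation}
For $h(x)=x$ and $k\ne j$, \eqref{eq:key} becomes
$$\langle Au_j,u_k\rangle=-\frac{\lambda_ku_j(1)u_k(1)}{\lambda_j-\lambda_k}+\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}E_{jk}.$$
The coefficient of $E_{jk}$ is $O(\omega_j)$ uniformly in $k$, so the last terms form a sequence of $\ell_2$ norm $o(\omega_j)$. For $k\notin I_j\cup\{j\}$, we have $\lambda_k^2/(\lambda_j-\lambda_k)^2\le C\lambda_k/(\lambda_k+\lambda_j)$. By \eqref{eq:chris}, the squares of the corresponding first terms sum to $O(\omega_j)$. Finally, $\langle Au_j,u_j\rangle=u_j(1)^2/2=O(1)$.

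Take any subsequence along which $\omega_{j+m}-\omega_j\to y_m\in[-\infty,\infty]$ for all $m\in\mathbb Z$. Step 5 gives $|y_m|\ge\pi|m|$. By Parseval's formula, \eqref{eq:log}, \eqref{eq:equi} and dominated convergence based on \eqref{eq:sep},
$$\omega_j^{-2}\|Au_j\|^2\longrightarrow\sum_{m\ne0}y_m^{-2}.$$
On the other hand, \eqref{eq:freq} with $0\le h(x)\le x$ shows that this limit is at least $\int_0^1x^2dx$. Thus
$$\frac13\le\sum_{m\ne0}\frac1{y_m^2}\le\sum_{m\ne0}\frac1{\pi^2m^2}=\frac13,$$
which forces $y_1=\pi$. Every subsequence has a further subsequence of this kind, so $\omega_{j+1}-\omega_j\to\pi$ and $\omega_j\sim\pi j$. Point 1 follows from \eqref{eq:log} and regular variation.

The first two statements of point 2 are \eqref{eq:equi}. By \eqref{eq:rho}, $u_ju_{j+1}dx\to-\cos(\pi x)dx$ along the whole sequence. With $b=2\cos(\pi x)$, we get $\langle bu_j,u_{j\pm1}\rangle\to-1$ and $\|bu_j\|^2\to2$. Hence $\|u_{j+1}+u_{j-1}+bu_j\|^2\to2+2-4=0$, which is \eqref{eq:rec}.\qed

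We record a consequence. By \eqref{eq:law}, $\log(\lambda_j/\lambda_{j+1})\sim\kappa/j$. So for large $\ell$,
\begin{equation}\label{eq:gaps}
\begin{gathered}
\lambda_k\asymp\lambda_\ell\ \text{ and }\ |\lambda_k-\lambda_\ell|\asymp\lambda_\ell|k-\ell|/\ell\quad\text{if }\ell/2\le k\le2\ell,\\
|\lambda_k-\lambda_\ell|\ge c\max(\lambda_k,\lambda_\ell)\quad\text{otherwise},\qquad\sum_{k>\ell}\lambda_k\le C\ell\lambda_\ell.
\end{gathered}
\end{equation}

\subsection{Proof of Corollary~\ref{cor:bridge}}

The perturbation has rank one, so the new eigenvalues satisfy $\lambda_{j+1}\le\mu_j\le\lambda_j$. Since $K(1,1)=\sum_k\lambda_k\psi_k(1)^2$, the secular equation for a positive eigenvalue $\mu$ outside the spectrum of $\Gamma$ is
$$\sum_k\frac{\lambda_k\psi_k(1)^2}{\lambda_k-\mu}=0.$$
For large $j$ we have $\psi_j(1)\psi_{j+1}(1)\ne0$, so it has a root in $(\lambda_{j+1},\lambda_j)$. This root is $\mu_j$.

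Let $g_j=\kappa\lambda_j/j$. Subtracting the equations for $\mu_{j-1}$ and $\mu_j$ gives
$$\sum_k\frac{\lambda_k\psi_k(1)^2}{\lambda_j\psi_j(1)^2}\,\frac{g_j^2}{(\lambda_k-\mu_{j-1})(\lambda_k-\mu_j)}=0.$$
Only the term $k=j$ is negative. Along a subsequence, $(\lambda_j-\mu_j)/g_j\to x\in[0,1]$ and $(\lambda_j-\mu_{j-1})/g_j\to x'\in[-1,0]$. By \eqref{eq:gaps}, the terms with $|k-j|>M\ge2$ sum to at most $C/M+o(1)$.

If neither $x$ nor $x'$ is an integer, we get $\sum_{m\in\mathbb Z}(m-x)^{-1}(m-x')^{-1}=0$. This means $\cot\pi x=\cot\pi x'$, so $x-x'=1$. Otherwise some term is unbounded. The negative term is unbounded exactly when $x=0$ or $x'=0$, and the positive part exactly when $x=1$ or $x'=-1$. Both must occur, so again $x-x'=1$. Hence $\mu_{j-1}-\mu_j\sim g_j$, and $\mu_j\sim\lambda_j$.\qed

\subsection{Proof of Theorem~\ref{thm:simple}}

By Lemma~\ref{lem:virial}, any eigenfunction $\psi$ with eigenvalue $\lambda>0$ satisfies $\langle B\psi,\psi\rangle=\lambda\psi(1)^2$. An eigenspace of dimension at least two contains a nonzero $\psi$ with $\psi(1)=0$. This contradicts the hypothesis of point 1.

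For a self-similar process, $K$ is homogeneous of degree $2H$, so $B=(2H+1)K$. For a stationary process with spectral density $f\not\equiv0$ as in the statement, $-\xi f'$ is non-negative and integrable. Integration by parts gives $B(s,t)=\frac1{2\pi}\int e^{i(s-t)\xi}(-\xi f'(\xi))d\xi$. Then $\langle Bu,u\rangle>0$ for $u\ne0$, because $\widehat u$ is entire. In both cases $B\succeq0$, so the hypothesis passes to sums.

For point 2, let $k=\ell\pm1$ with $\lambda_k>0$. Choose a unit vector $u=z_1\psi_\ell+z_2\psi_k$ with $u(1)=0$. Then $\langle Au,u\rangle=0$. By \eqref{eq:virial} and integration by parts,
$$b\min(\lambda_\ell,\lambda_k)\le\langle Bu,u\rangle=2\langle A\Gamma u,u\rangle=2(\lambda_\ell-\lambda_k)z_1\langle A\psi_\ell,u\rangle\le|\lambda_\ell-\lambda_k|\,(1+2\|t\psi_\ell'\|).$$
It remains to use $\sqrt{\lambda_\ell\lambda_k}\le\min(\lambda_\ell,\lambda_k)+|\lambda_\ell-\lambda_k|$.\qed

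\subsection{Proof of Theorem~\ref{thm:risk}}

Write $\lambda=\lambda_\ell$, $\tau=\sigma^2/p$, $\epsilon=\epsilon_n$, $b_d=d^{-\alpha_0}$ and $g=\min_{k\ne\ell}|\lambda_k-\lambda|$. By Theorem~\ref{thm:main} and \eqref{eq:regime}, for each fixed $m\ne0$,
$$\lambda-\lambda_{\ell+m}\sim mg,\qquad g\sim\kappa\lambda/\ell,\qquad g\epsilon\sim(\lambda+\tau)/\sqrt n,\qquad\epsilon\to0,\qquad b_d=o(g\epsilon).$$
In Steps 1 and 2, $K$, $\Gamma$ and $\psi_k$ refer to an arbitrary law in $\mathcal G$. Only the eigenvalues and the H\"older bound are used, so all estimates are uniform over $\mathcal G$.

\textbf{1. Discretization.}
Let $\Pi$ be the orthogonal projector onto the piecewise polynomials. On each cell, the squared discrete norm $p^{-1}\sum_jP(t_j)^2$ of such a polynomial equals its squared $\Ld$ norm up to a factor $1+O(d/p)$. Hence $\|\Xi-\tau\Pi\|_{\mathcal L}=o(\tau)$, $\Xi\preceq2\tau\Pi$, and $\cI$ is bounded in supremum norm on each cell. Since $\cI$ reproduces polynomials, Taylor's formula gives $\sup_t\|K(\cdot,t)-\cI K(\cdot,t)\|_\infty\le Cb_d$.

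Let $\Gamma_d$ and $\Delta$ be the covariance operators of $\cI X$ and $X-\cI X$. It follows that
\begin{equation}\label{eq:disc}
\|\Gamma_d-\Gamma\|_{\mathcal L}\le Cb_d,\qquad\tr\Delta\le Cb_d,\qquad\|\psi_k-\cI\psi_k\|_\infty\le Cb_d/\lambda_k.
\end{equation}
The covariance $\Sigma=\Gamma_d+\Xi$ of $\cI Y_1$ therefore satisfies, for fixed $m,m'$,
\begin{equation}\label{eq:Sigma}
\Sigma\preceq2(\Gamma+\tau\Pi+\Delta),\qquad\langle\Sigma\psi_{\ell+m},\psi_{\ell+m'}\rangle=(\lambda+\tau)\big(1_{\{m=m'\}}+o(1)\big).
\end{equation}

\textbf{2. Upper bound and limit law.}
Let $S,T$ be as in Lemma~\ref{lem:pert}, and let $\widehat\Sigma=\widehat\Gamma+\Xi$. By \eqref{eq:gaps} and \eqref{eq:Sigma}, the operator $Q=T\Sigma T$ satisfies
$$\|Q\|_{\mathcal L}\le C\ell(1+\theta),\qquad\tr Q\le C\big(\ell(1+\theta)\log\ell+d\theta\big)=o(\sqrt n).$$
For the empirical covariance $\widehat Q$ of $n$ independent centered Gaussian vectors with covariance $Q$, Koltchinskii and Lounici \cite{KL17} prove that
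$$\big(\E\|\widehat Q-Q\|_{\mathcal L}^4\big)^{1/2}\le C\big(\|Q\|_{\mathcal L}\tr Q/n+(\tr Q/n)^2\big).$$
So $\delta=\|T(\widehat\Gamma-\Gamma)T\|_{\mathcal L}\le\|\widehat Q-Q\|_{\mathcal L}+Cb_d/g$ satisfies $(\E\delta^4)^{1/2}=o(\epsilon)$. Also $\|S(\Gamma_d-\Gamma)\psi_\ell\|\le Cb_d/g=o(\epsilon)$. With the signs aligned, Lemma~\ref{lem:pert} gives
$$\E\|\widehat\psi_\ell-\psi_\ell-V\|^2=o(\epsilon^2),\qquad V=S(\widehat\Sigma-\Sigma)\psi_\ell.$$

In the basis $(\psi_k)$, the coordinate $V_k$, $k\ne\ell$, is an average of $n$ centered products of Gaussian variables, and
$$\E V_k^2=\frac{\Sigma_{kk}\Sigma_{\ell\ell}+\Sigma_{k\ell}^2}{n(\lambda-\lambda_k)^2}.$$
Fix $M$. By \eqref{eq:Sigma} and Lyapunov's theorem, $(V_{\ell+m}/\epsilon)_{0<|m|\le M}$ converges in law, with its second moments, to $(Z_m/m)_{0<|m|\le M}$, where the $Z_m$ are i.i.d.\ $\mathcal N(0,1)$. By \eqref{eq:gaps}, \eqref{eq:Sigma} and \eqref{eq:regime},
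$$\sum_{|k-\ell|>M}\E V_k^2\le\frac{C(\lambda+\tau)}n\Big(\frac{(\lambda+\tau)\ell^2}{\lambda^2M}+\frac\ell\lambda+\frac{\tau d}{\lambda^2}+\frac{b_d}{g^2}\Big)\le\epsilon^2\Big(\frac CM+o(1)\Big).$$
Hence $\epsilon^{-2}\operatorname{dist}^2(\widehat\psi_\ell,\psi_\ell)$ converges in law to $W=\sum_{m\ne0}Z_m^2/m^2$, and its mean tends to $\pi^2/3$. Finally, $\mathbb P(W>z)=2\sum_{m\ge1}(-1)^{m-1}e^{-m^2z/2}$ by \cite{Wat61}. Take $z=4x^2$.

\textbf{3. Lower bound.}
Return to the kernel $K\in\cS(\alpha)$ and fix $M$. For $\vartheta\in[-\sqrt\epsilon,\sqrt\epsilon]^{2M}$, set
$$F_m=\psi_{\ell+m}\otimes\psi_\ell-\psi_\ell\otimes\psi_{\ell+m},\qquad U_\vartheta=\exp\Big(\sum_{0<|m|\le M}\vartheta_mF_m\Big),\qquad\Gamma_\vartheta=U_\vartheta\Gamma U_\vartheta^\top.$$
The kernel of $\Gamma_\vartheta-\Gamma$ is a combination of the $\psi_k(s)\psi_{k'}(t)$, with $|k-\ell|,|k'-\ell|\le M$ and coefficients $O(g)$. The H\"older constant of $\psi_k^{(m_0)}$ is at most $L/\lambda_k$, and $\|\psi_{k'}\|_\infty\le C\sqrt\ell$ by \eqref{eq:I1}. So the H\"older constant of the kernel changes by $O(\ell^{-1/2})$. For large $n$, the Gaussian law with covariance $\Gamma_\vartheta$ is thus in $\mathcal G$. Its $\ell$-th eigenfunction is $U_\vartheta\psi_\ell$.

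The components of $X$ with $|k-\ell|>M$ act as independent noise whose law does not depend on $\vartheta$. Removing them can only decrease the minimax risk. We then observe $\Psi\zeta_i+\varepsilon_{i,\cdot}$, where
$$\Psi=(\psi_k(t_j))_{j\le p,\,|k-\ell|\le M},\qquad\zeta_i\sim\mathcal N(0,U_\vartheta\Lambda U_\vartheta^\top),\qquad\Lambda=\operatorname{diag}(\lambda_k)_{|k-\ell|\le M}.$$
By Step 1, $\Psi^\top\Psi/p\to I$. The least squares estimates of the $\zeta_i$ are sufficient, and their noise covariance is at least $\tau'I$ for some $\tau'\sim\tau$. So it is enough to treat $n$ observations from $\mathcal N(0,G_\vartheta)$, with $G_\vartheta=U_\vartheta\Lambda U_\vartheta^\top+\tau'I$.

Uniformly in $\vartheta$, we have $G_\vartheta=(\lambda+\tau)(I+o(1))$ and $\partial_mG_\vartheta=[F_m,\Lambda]+o(g)$, because $\Lambda-\lambda I=O(g)$. The Fisher information for $\vartheta_m$ is therefore
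$$\mathcal J_m=\frac n2\tr\big((G_\vartheta^{-1}\partial_mG_\vartheta)^2\big)\sim\frac{nm^2g^2}{(\lambda+\tau)^2}\sim\frac{m^2}{\epsilon^2}.$$
Give the $\vartheta_m$ independent cosine-squared priors, each of information $\mathcal J_0=\pi^2/\epsilon$. The function $x_m(\vartheta)=\langle U_\vartheta\psi_\ell,\psi_{\ell+m}\rangle$ satisfies $\partial_mx_m=1+o(1)$. Apply the van Trees inequality \cite{GL95} to $\vartheta_m$, given the other coordinates. For any estimator $\widetilde x$,
$$\E(\widetilde x-x_m)^2\ge\frac{(\E\,\partial_mx_m)^2}{\E\mathcal J_m+\mathcal J_0}=(1+o(1))\frac{\epsilon^2}{m^2}.$$

Given $\widetilde\psi$, choose its sign so that $\langle\widetilde\psi,\psi_\ell\rangle\ge0$. Then $\langle\widetilde\psi,U_\vartheta\psi_\ell\rangle\ge-o(1)$, so $\operatorname{dist}^2(\widetilde\psi,U_\vartheta\psi_\ell)\ge(1-o(1))\|\widetilde\psi-U_\vartheta\psi_\ell\|^2$. The minimax risk is thus at least $(1-o(1))\epsilon^2\sum_{0<|m|\le M}m^{-2}$. Let $M\to\infty$.\qed

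\subsection{Proof of Proposition~\ref{prop:ex}}

For point 1, take $w$ equal to the spectral density, $\varsigma=1$, $R=0$ and $q=0$.

Call $R$ a \emph{remainder} if $R$ and all $\cD_aR$, $a\in\mathcal A$, are negligible. Smooth kernels are remainders. So are the products $g_1(s)g_2(t)$ with $g_i,tg_i'\in\cH_w$, since $a(t)/t$ is smooth. We also use the following fact.
\begin{quote}
$(*)$ If $b$ is as in Lemma~\ref{lem:calc}(2) and $b_\infty(t,t)=\varsigma(t)^2>0$, then $\Op(b)-\varsigma(s)\varsigma(t)K_w$ is a remainder.
\end{quote}
Indeed, $\cD_a$ is tangent to the diagonal, so it preserves the smooth functions that vanish there.

Point 4 follows, because the reproducing space of a sum of kernels is the sum of their spaces. Here that sum lies between $\cH_K$ and $\cH_w$, and $\cH_K$ has codimension at most one. From now on $w=w_\alpha$. By $(*)$, Mat\'ern kernels of any range satisfy (A1)--(A3) with this weight.

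\textbf{Point 2.} Let $e_\xi(t)=e^{it\xi}$. Let $\mathcal Tu$ be $u$ minus its Taylor polynomial of degree $k$ at $0$. Since $k<\alpha/2$, $\mathcal T$ is a bounded projection of $\cH_w$. By the harmonizable representation of fractional Brownian motion, up to a constant factor,
$$K(s,t)=\frac1{2\pi}\int\mathcal Te_\xi(s)\,\overline{\mathcal Te_\xi(t)}\,|\xi|^{-\kappa}d\xi.$$
Choose a smooth even $f$ with $0<f\le|\xi|^{-\kappa}$ and equality for $|\xi|\ge1$. Then $K=\mathcal T_s\mathcal T_tK_f+K_1$. Here $K_1$ is a smooth covariance kernel, whose reproducing space consists of smooth functions fixed by $\mathcal T$. As $f\asymp w$, we get $\cH_K=\mathcal T\cH_w$, which is (A1).

The kernel $K_f=\Op(f/w)$ is covered by $(*)$. The difference $\mathcal T_s\mathcal T_tK_f-K_f$ is a combination of a polynomial kernel and of the products $g_r(s)t^r$ and $s^rg_r(t)$, $r\le k$, where $\widehat g_r=(i\xi)^rf$. The Fourier transforms of $g_r$ and $tg_r'$ are $O((1+|\xi|)^{r-\kappa})$. Since $2r<\alpha$, both functions are in $\cH_w$. So this difference is a remainder.

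\textbf{Point 3.} The map $u\mapsto g\cdot(u\circ\phi)$ is an automorphism of the Sobolev space $\cH_w$ that preserves the conditions in (A1). By the chain rule, it sends remainders to remainders. A change of variable gives
$$K_w(\phi(s),\phi(t))=\Op(b),\qquad b=\frac{w(\xi/\phi^{[1]})}{\phi^{[1]}\,w(\xi)}.$$
Near $|\xi|=\infty$, $b$ is a smooth function of $(s,t,\xi^{-2})$, and $b_\infty=(\phi^{[1]})^\alpha$. By $(*)$, each summand belongs to its own class.

Summands with index $\alpha'>\alpha$ are remainders for $w_\alpha$, since the embedding $\cH_{w_{\alpha'}}\subset\cH_{w_\alpha}$ is compact. Those with index $\alpha$ are combined by $(*)$, with $\varsigma^2=\sum\varsigma_i^2$. Finally, the $i$-th reproducing space contains $t^r$ for $r\ge q_i$. So the sum of these spaces satisfies (A1) with $q=\min_iq_i$.\qed

\subsection{Technical lemmas}\label{ss:lemmas}

An \emph{amplitude} is a function $b(s,t,\xi)$ such that $\xi\mapsto b(\cdot,\cdot,\xi)$ is continuous from $\R$ to $C^\infty([0,1]^2)$ and has a limit $b_\infty$ in this space as $|\xi|\to\infty$. We set
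$$\Op(b)(s,t)=\frac1{2\pi}\int e^{i(s-t)\xi}\,b(s,t,\xi)\,w(\xi)\,d\xi.$$

\begin{lem}\label{lem:calc}
Smooth kernels are negligible. For any amplitude $b$, the following hold.
\begin{enumerate}
\item $\Op(b)$ is $w$-bounded. It is negligible if $b_\infty$ vanishes on the diagonal.
\item Suppose that $\xi\mapsto b(\cdot,\cdot,\xi)$ is $C^1$ and $\xi\partial_\xi b\to0$, both in $C^\infty([0,1]^2)$. Then $\cD_a\Op(b)=\Op(\widetilde b)$ for an amplitude with $\widetilde b_\infty=\cD_ab_\infty+\alpha a^{[1]}b_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
If $b$ depends only on $\xi$, the norm of $\Op(b)$ is at most $\sup|b|$, by Cauchy--Schwarz. If $b$ also has compact support, $\Op(b)$ is a norm-convergent integral of rank-one operators, hence compact. By approximation, it is compact whenever $b\to0$.

In general, apply a bounded linear extension from $C^r([0,1]^2)$ to $2\pi$-periodic $C^r$ functions, with $r$ large. This gives $b=\sum b_{kk'}(\xi)e^{iks+ik't}$ with $\sup|b_{kk'}|\le C(1+|k|+|k'|)^{-r}$. By \eqref{eq:temp}, the corresponding series of operators converges in norm. So $\Op(b)$ is $w$-bounded, and negligible if $b_\infty=0$. The same expansion writes a smooth kernel as a norm-convergent series of rank-one operators. If $b_\infty$ vanishes on the diagonal, then $b_\infty=(s-t)b_1$ with $b_1$ smooth. Integration by parts gives $\Op(b_\infty)=\Op(ib_1w'/w)$, and $w'/w\to0$. This proves point 1.

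For point 2, note that $\cD_ae^{i(s-t)\xi}=a^{[1]}\,\xi\partial_\xi e^{i(s-t)\xi}$. Insert a smooth cutoff at $|\xi|\asymp M$, integrate by parts and let $M\to\infty$. We obtain $\widetilde b=\cD_ab-a^{[1]}\partial_\xi(\xi bw)/w$, and conclude by \eqref{eq:w}.
\end{proof}

\begin{lem}\label{lem:col}
Assume (A1). Let $N$ be a symmetric or antisymmetric $w$-bounded kernel with range in $\cH_K$. Then $\|N\psi_j\|_K=O(\sqrt{\lambda_j})$. If $N$ is negligible, then $\|N\psi_j\|_K=o(\sqrt{\lambda_j})$.
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projector of $\cH_w$ onto $\cH_K$. Define $e_j\in\cH_w'$ by $e_j(u)=\langle Pu,\psi_j\rangle/\sqrt{\lambda_j}$. Since $\sum_je_j(u)^2=\|Pu\|_K^2$, the sequence $(e_j)$ is bounded and tends weakly to $0$. The functional $e_j-\psi_j/\sqrt{\lambda_j}$ vanishes on $\cH_K$, hence on the range of $N^\top=\pm N$. So $N\psi_j/\sqrt{\lambda_j}=Ne_j$, and both statements follow.
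\end{proof}

\begin{lem}[Commutator identity]\label{lem:virial}
Let $K$ be a continuous covariance kernel and $\mathcal W=\{u\in\Ld:\ tu'\in\Ld\}$. If $a\in\mathcal A$ and $B_a$ is continuous on $[0,1]^2$, then
\begin{equation}\label{eq:virial}
A_a\Gamma u=B_au+\Gamma A_au-a(1)u(1)K(\cdot,1),\qquad u\in\mathcal W.
\end{equation}
If $B$ is continuous on $[0,1]^2$, every eigenfunction with a positive eigenvalue belongs to $\mathcal W$.
\end{lem}

\begin{proof}
For $u,v\in C_c^\infty(0,1)$, the definition of $B_a$ reads
$$\langle B_au,v\rangle=-\langle\Gamma u,A_av\rangle-\langle A_au,\Gamma v\rangle.$$
By density this holds for compactly supported $u\in H^1(0,1)$. For $u\in\mathcal W$, apply it to $\chi_\eta u$, where $\chi_\eta\in C_c^\infty(0,1)$ equals $1$ on $[\eta,1-\eta]$ and $|\chi_\eta'|\le C/\eta$. We have $A_a(\chi_\eta u)=\chi_\eta A_au+a\chi_\eta'u$. Near $0$, $a\chi_\eta'$ is bounded, so the last term tends to $0$ in $\Ld$. Near $1$, it tends weakly to $-a(1)u(1)$ times the Dirac mass at $1$. Since $\Gamma v$ is continuous, \eqref{eq:virial} follows.

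For the last statement we use an argument of Lax \cite{Lax54}. By \eqref{eq:virial}, $\Gamma$ is compact on the Hilbert space $\mathcal W$ with squared norm $\|u\|^2+\|Au\|^2$. Let $F\subset\Ld$ be the eigenspace of $\lambda>0$. The range of $\Gamma-\lambda$ on $\mathcal W$ is $\Ld$-orthogonal to $F$. As $\mathcal W$ is dense in $\Ld$, this range has codimension at least $\dim F$ in $\mathcal W$. By the Fredholm alternative, $\dim(F\cap\mathcal W)\ge\dim F$.
\end{proof}

\begin{lem}\label{lem:interp}
There is a constant $C$ such that, for all $\omega\ge1$, all $g\in\cH_w$ and all $f$ with $f'\in\cH_w$,
\begin{align}
\|g\|_\infty^2&\le C\omega\big(\|g\|^2+w(\omega)\|g\|_w^2\big),\label{eq:I1}\\
\|f'\|^2&\le C\big(\omega^2\|f\|^2+w(\omega)\|f'\|_w^2\big).\label{eq:I2}
\end{align}
\end{lem}

\begin{proof}
By symmetry it suffices to bound the left sides on $[1/2,1]$. Fix an integer $r\ge\kappa$. Take $\chi\in C_c^\infty(0,1/2)$ with integral $1$ and vanishing moments of orders $1,\dots,r-1$. Set $Pg(t)=\int\chi(z)g(t-z/\omega)dz$, which only uses values in $[0,1]$. Then $|Pg(t)|^2\le C\omega\|g\|^2$ and $\|Pf'\|\le C\omega\|f\|$.

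The operator $I-P$ has symbol $1-\widehat\chi(\xi/\omega)$. Integrating \eqref{eq:w} gives
$$|1-\widehat\chi(\xi/\omega)|^2w(\xi)\le C\min(1,|\xi/\omega|^{2r})\,w(\xi)\le Cw(\omega)\min(1,|\xi/\omega|^{-1-\alpha/2}).$$
Apply this to the extension of $g$ of minimal norm. Plancherel's formula gives $\|g-Pg\|^2\le Cw(\omega)\|g\|_w^2$, and Cauchy--Schwarz gives $\|g-Pg\|_\infty^2\le C\omega w(\omega)\|g\|_w^2$. Both inequalities follow.
\end{proof}

The last lemma is a version of Proposition~1 of \cite{JW22}. We include a proof because $\widehat\Gamma$ need not be positive.

\begin{lem}\label{lem:pert}
Let $(\psi_k)$ be an eigenbasis of $\Gamma$, with $g=\min_{k\ne\ell}|\lambda_k-\lambda_\ell|>0$ and $P_k=\psi_k\otimes\psi_k$. Set
$$S=\sum_{k\ne\ell}\frac{P_k}{\lambda_\ell-\lambda_k},\qquad T=|S|^{1/2}+g^{-1/2}P_\ell.$$
Let $\widehat\Gamma=\Gamma+E$ be self-adjoint of finite rank, and $\delta=\|TET\|_{\mathcal L}$. If $\langle\widehat\psi_\ell,\psi_\ell\rangle\ge0$, then
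$$\|\widehat\psi_\ell-\psi_\ell-SE\psi_\ell\|\le27\delta^2.$$
\end{lem}

\begin{proof}
We have $\|T^{-1}SE\psi_\ell\|\le\delta\sqrt g$ and $\|SE\psi_\ell\|\le\delta$. If $\delta>1/4$, the left side is at most $\sqrt2+\delta\le27\delta^2$.

Let $\delta\le1/4$. From $-\delta T^{-2}\preceq E\preceq\delta T^{-2}$ and the min-max principle, $|\widehat\lambda_\ell-\lambda_\ell|\le\delta g$. Write $\widehat\psi_\ell=\gamma\psi_\ell+v$ with $v\perp\psi_\ell$. The eigenvalue equation gives
$$v-\gamma SE\psi_\ell=SEv-(\widehat\lambda_\ell-\lambda_\ell)Sv.$$
So $z=T^{-1}v$ satisfies $\|z-\gamma T^{-1}SE\psi_\ell\|\le2\delta\|z\|$, and thus $\|z\|\le2\delta\sqrt g$. It follows that $\|v-\gamma SE\psi_\ell\|\le4\delta^2$ and $1-\gamma\le\|v\|^2\le4\delta^2$. The left side is then at most $4\delta^2+4\delta^2(1+\delta)\le9\delta^2$.
\end{proof}

\end{document}
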